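# How Many Strangers Can Stability Tolerate? A Sharp Threshold in Dense Random Enemy-oriented Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In enemy-oriented hedonic games with strangers (EOHGS), one pair of strangers can rule out every necessarily stable partition. We determine how many strangers a large random game tolerates when pairs of agents are drawn independently from a fixed distribution. In symmetric games with friend density $p\in(0,1)$ and stranger density $q$, necessarily Nash stable and necessarily individually stable partitions exist with high probability if $q<\sqrt p-p$. With high probability they do not exist if $q\ge\sqrt p-p$. We find the corresponding thresholds for arbitrarily correlated asymmetric relations, critical case included. In particular, a dense random enemy-oriented game without strangers has a Nash stable partition with high probability exactly when the two directions of a friendship are positively correlated. In the symmetric range $0<q<\sqrt p-p$, necessarily Nash stable partitions can be found in quasi-polynomial time, while a polynomial-time algorithm would solve Karp's problem of beating the greedy clique size in $G(n,p)$ by a constant factor.

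## 1 Introduction

People are often divided into teams before they have all met. Schlueter and Yokoo [16] model this with friend- and enemy-oriented hedonic games with strangers (FOHGS and EOHGS), in which each stranger later turns out to be a friend or an enemy. A partition is *necessarily stable* if it is stable however the strangers turn out. Without strangers, symmetric games always have Nash stable partitions [2]. With a single pair of strangers, a symmetric EOHGS may have no necessarily individually stable partition, even if everyone has a known friend [16, Theorem 4].

Such examples leave open whether necessary stability is fragile in general or only in special configurations. We ask what fraction of the relations in a typical large game can be unknown before necessarily stable partitions disappear.

We answer this for games whose pairs of agents are drawn independently and are mutual friends with a fixed probability $p\in(0,1)$. In the symmetric case, necessary Nash stability and necessary individual stability survive precisely the fixed stranger densities
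$$q<\sqrt p-p .$$
The tolerance is largest at $p=1/4$, where any density below $1/4$ is allowed. A single partition is then Nash stable for all of the $2^{\Theta(n^2)}$ resolutions of an $n$-agent game.

The threshold comes from two opposing demands on coalition size. A coalition must be a clique of known friends, so it has at most about $2\log_{1/p}n$ members. It must also contain a known enemy of every outsider who might want to join, which takes about $\log_{1/(p+q)}n$ members. These two sizes meet when $(p+q)^2=p$.

Two difficulties separate this comparison from a proof. First, every agent must be placed, although there are linear-size sets of agents that contain no suitable coalition. Second, at the threshold both the $n\log n$ terms and the linear terms of the natural first-moment bound cancel. We settle this critical case using the fact that coalition sizes are integers. The case matters because the simplest asymmetric model, with independent directions and no strangers, is exactly critical for Nash stability.

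We also describe both sides of the threshold. Strictly above it, every necessarily individually rational partition leaves almost every agent with a possible deviation. Below it, we determine the possible coalition sizes and the price of anarchy, and we relate the search for stable partitions to Karp's clique problem.

## 2 Related Work

Dimitrov et al. introduced friend- and enemy-oriented hedonic games (FOHG and EOHG) and proved that their cores are non-empty [8]. Bogomolnaia and Jackson showed by a potential argument that symmetric additively separable games have Nash stable partitions [2]. For asymmetric EOHG, Brandt et al. showed that individually stable partitions always exist and that Nash stability existence is NP-complete [4].

Schlueter and Yokoo added strangers and gave verification algorithms, counterexamples, and worst-case complexity results for existence [16]. Their existence guarantees for EOHGS concern internal stability and contractual individual stability. Ours concern Nash and individual stability, and hold with high probability.

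The closest work on random instances is by Bullinger and Kraiczy, who study single-agent stability in additively separable games with i.i.d. utilities, mainly uniform on $(-1,1)$ [6]. Their algorithm for individual stability also builds coalitions of logarithmic size that refuse all outsiders. It reaches the required size by merging greedy cliques, which would violate individual rationality in an EOHG. Bullinger et al. study welfare approximation in EOHG on Erdős–Rényi graphs [5]. Neither paper considers strangers. To our knowledge, our threshold for Nash stability is new even for asymmetric games without strangers.

Our construction builds on random graph colouring. Bollobás determined the chromatic number of dense random graphs by showing that every large vertex set contains a nearly maximum independent set [3]. Krivelevich and Patkós [15] and Heckel [10] treat colourings with nearly equal classes. Our count of partitions in Proposition 2 starts from the usual first-moment calculation in this area. Wieland and Godbole [17] and Clark and Johnson [7] determine the size of a smallest dominating, respectively independent dominating, set. We need a whole partition into cliques of one graph that dominate in a second, dependent graph. To obtain it we compare a random greedy process with a planted model, an idea we take from Achlioptas and Coja-Oghlan [1].

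The clique number of $G(n,p)$ is $(2+o(1))\log_{1/p}n$, and the greedy algorithm achieves half of this [9]. Karp asked, for $p=1/2$, whether a polynomial-time algorithm can beat greedy by a constant factor [13]. To our knowledge, no such algorithm is known for any fixed $p$. Possible and necessary stability for a different kind of incomplete preferences are studied by Kerkmann et al. [14].

## 3 Preliminaries

Let $N$ be a set of $n$ agents. For a partition $\gamma$ of $N$ into coalitions, $\gamma(i)$ is the coalition containing $i$.

**Definition 1.** [8] In an **EOHG**, each agent values each friend at $1$ and each enemy at $-n$. In a **FOHG**, the values are $n$ and $-1$. An agent's utility is the sum of her values for the other members of her coalition.

**Definition 2.** [2,8] A *move* takes one agent to another coalition, possibly the empty one. A partition is

- **individually rational (IR)** if all utilities are non-negative;
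- **Nash stable (NS)** if no move strictly benefits the mover;
- **individually stable (IS)** if every such move harms a member of the coalition joined;
- **contractually individually stable (CIS)** if every such move harms a member of the coalition joined or of the coalition left;
- **core stable (CS)** if no non-empty coalition is strictly better for all its members;
- **strictly core stable (SCS)** if no coalition is weakly better for all its members and strictly better for one.

**Definition 3.** [16] In an **EOHGS** or **FOHGS**, each agent $i$ divides the others into known friends $F_i$, strangers $S_i$, and known enemies $E_i$. A **resolution** turns each stranger relation into friendship or enmity, giving an EOHG or FOHG. A partition is **necessarily X stable (N-X)** if it is X stable under every resolution.

We write $r^+$ and $r^-$ for the resolutions in which all strangers become friends and enemies, respectively. We use only these two to refute stability, so it does not matter whether mutual strangers must resolve alike.

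### 3.1 New Model Definitions

**Definition 4.** A **relation law** is a distribution $D$ on $\{\mathsf F,\mathsf S,\mathsf E\}^2$ that is invariant under swapping the coordinates. In the **random game** $\mathcal G(n,D)$, each unordered pair $\{i,j\}$ independently draws from $D$ how $i$ classifies $j$ and how $j$ classifies $i$. Preferences are enemy-oriented unless stated otherwise.

A **clique** is a set of agents who are pairwise mutual known friends. Mutual known friendship forms the random graph $G(n,p)$ with $p=D(\mathsf F,\mathsf F)$. *Throughout, $p\in(0,1)$ is a constant.*

**Definition 5.** For $X=\mathrm{NS}$, agent $j$ **deters** agent $i$ if $j\in E_i$. For $X=\mathrm{IS}$, agent $j$ **deters** $i$ if $j\in E_i$ or $i\in E_j$. Let $\rho_X$ be the probability that $j$ does not deter $i$.

Whether $j$ deters $i$ depends only on the draw for $\{i,j\}$, and $p\le\rho_{\mathrm{IS}}\le\rho_{\mathrm{NS}}$. We fix $X\in\{\mathrm{NS},\mathrm{IS}\}$ and write
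$$\rho=\rho_X,\qquad \ell=\ln n,\qquad \lambda=\ln(1/p),\qquad M=\lfloor 2\ell/\lambda\rfloor .$$
An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. All estimates assume that $n$ is large.

## 4 Verification of Necessary Stability

We first put the verification conditions of [16, Proposition 5 and Theorem 2] in combinatorial form. Call agent $i$ **unsettled** in $\gamma$ if some coalition $C\ne\gamma(i)$ of $\gamma$ with $|C|\ge|\gamma(i)|$ has no member who deters $i$. Otherwise $i$ is **settled**.

**Lemma 1.** *A partition of an EOHGS is N-IR if and only if all its coalitions are cliques. In such a partition, an agent has a move violating X stability under some resolution if and only if she is unsettled. Hence a partition is N-X if and only if its coalitions are cliques and all agents are settled.*

*Proof.* If a coalition is not a clique, then under $r^-$ one of its members has utility at most $(n-2)-n<0$. She gains by moving to the empty coalition, which needs no consent.

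In a partition into cliques, $i$ has utility $|\gamma(i)|-1\ge0$ under every resolution. Joining $C$ gives her $|C|$ if she regards all of $C$ as friends, and negative utility otherwise. A member of $C$ is unharmed exactly when he regards $i$ as a friend. So the move violates X stability under some resolution if and only if it does so under $r^+$. This happens exactly when $|C|\ge|\gamma(i)|$ and no member of $C$ deters $i$. ∎

**Lemma 2.** *W.h.p. $\mathcal G(n,D)$ has no clique with more than $M$ agents.*

*Proof.* For $s=M+1$ we have $np^{s/2}<1$. The expected number of $s$-cliques is therefore at most $(np^{(s-1)/2})^s/s!\le p^{-s/2}/s!=o(1)$. ∎

## 5 Necessary Stability Existence

Our main result locates the threshold to within $O(\ln\ln n/\ln n)$. Apart from $p$, the law $D$ may depend on $n$.

**Theorem 1.** *Fix $p\in(0,1)$ and $X\in\{\mathrm{NS},\mathrm{IS}\}$.*

1. *If $\rho_X\le p^{1/2+16\ln\ln n/\ln n}$, then w.h.p. $\mathcal G(n,D)$ has an N-X partition.*
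2. *If $\rho_X\ge\sqrt p$, then w.h.p. it has none.*

*In particular, for fixed $D$, the probability that an N-X partition exists tends to $1$ if $\rho_X^2<p$ and to $0$ otherwise.*

We record three special cases before giving the proof. In each, the parameters are fixed.

**Corollary 1.** *Let relations be symmetric, with friend probability $p\in(0,1)$ and stranger probability $q$. W.h.p., N-NS and N-IS partitions exist if $q<\sqrt p-p$ and do not exist otherwise.*

Here $\rho_{\mathrm{NS}}=\rho_{\mathrm{IS}}=p+q$.

**Corollary 2.** *Let all ordered pairs be independent, with friend probability $\alpha\in(0,1)$ and stranger probability $q\ge0$. W.h.p. there is no N-NS partition, even if $q=0$. W.h.p., an N-IS partition exists if $q<\sqrt\alpha-\alpha$ and does not exist otherwise.*

Here $p=\alpha^2$, $\rho_{\mathrm{NS}}=\alpha+q$ and $\rho_{\mathrm{IS}}=(\alpha+q)^2$.

**Corollary 3.** *Let $D$ have no strangers and $0<p<1$. W.h.p., the resulting EOHG has an NS partition if the events $j\in F_i$ and $i\in F_j$ have strictly positive covariance, and has none otherwise.*

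Here the covariance is $p-\rho_{\mathrm{NS}}^2$.

The first part of Theorem 1 relies on the following proposition, which also prescribes the coalition sizes.

**Proposition 1.** *Let $k=k(n)$ be an integer with*
$$np^{k/2}\ge\ell^{15}\qquad\text{and}\qquad n\rho^k\le\ell^{-15}.\tag{1}$$
*Then w.h.p. there is an N-X partition whose coalitions all have size $k-1$, $k$ or $k+1$.*

Since $\rho\ge p$, condition (1) gives $\ell/\lambda\le k\le2\ell/\lambda$.

We would like cliques that deter every outsider, but not every large set contains one. For example, no clique among the mutual friends of $v$ deters $v$. We therefore choose cliques at random, discard the few bad ones, and place the leftover agents with partners borrowed from the good ones.

Before drawing the game, fix $t=\lceil\ell\rceil$ disjoint sets $R_1,\dots,R_t$ of $b=\lfloor n/\ell^8\rfloor$ agents each. We call them **pools** and let $R$ be their union. A $k$-set $K$ is **exposed** if some agent outside $K$ is deterred by at most one member of $K$. The next two lemmas assume (1) and are proved in Appendix A.

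**Lemma 3.** *W.h.p. there is a family $\mathcal K$ of disjoint $k$-cliques that covers all but $O(n/\ell^{11})$ agents, such that each $K\in\mathcal K$ is not exposed and has $|K\cap R|\le1$.*

**Lemma 4.** *W.h.p. the following holds for every agent $v$ and every set $Y$ of at most $n/\ell^{19/2}$ agents. There is a $k$-set $K\subseteq R\setminus(Y\cup\{v\})$ such that $K\cup\{v\}$ is a clique and every agent outside $K\cup\{v\}$ is deterred by a member of $K$.*

*Proof of Proposition 1.* Take $\mathcal K$ from Lemma 3 and let $L$ be the set of uncovered agents. For each $v\in L$ in turn, use Lemma 4 to choose a set $K_v$, taking $Y$ to be the union of $L$ and the sets chosen so far. This is allowed because $|Y|\le(k+1)|L|=O(n/\ell^{10})$. Form the coalitions $K_v\cup\{v\}$ and remove the borrowed agents from their cliques in $\mathcal K$.

Only agents of $R$ are borrowed, so each clique of $\mathcal K$ loses at most one member. We obtain a partition into cliques of sizes $k-1$, $k$ and $k+1$. It remains to check that no coalition unsettles an agent.

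- A coalition $K_v\cup\{v\}$ contains a deterrer of every outsider.
- Consider what remains of some $K\in\mathcal K$. An agent outside $K$ has at least two deterrers in $K$, and at least one remains. An agent borrowed from $K$ is now in a coalition of size $k+1$, which is larger than what remains of $K$.

Thus all agents are settled, and the partition is N-X by Lemma 1. ∎

Next, we prove non-existence, including at the critical point.

**Proposition 2.** *If $\rho\ge\sqrt p$, then the expected number of N-X partitions whose coalitions all have size at most $M$ is at most $e^{-cn}$, for some $c=c(p)>0$.*

*Proof.* Fix a size profile $(n_1,\dots,n_M)$, where $n_s$ is the number of coalitions of size $s$. There are at most $(n+1)^M=e^{o(n)}$ profiles, so a bound that is uniform over profiles suffices. List the agents of a partition coalition by coalition, in non-decreasing order of size. Let $s(j)$ be the size of the $j$th agent's coalition, which depends only on the profile. Put $g_s=sp^{-s/2}$.

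*Counting partitions into cliques.* The expected number with the given profile is
$$Z=n!\prod_{s=1}^M\frac1{n_s!}\left(\frac{p^{\binom s2}}{s!}\right)^{n_s}.$$
Let $x=n/\ell^2$. We have $n!=(n/e)^ne^{o(n)}$, $s!\ge(s/e)^s$ and $1/n_s!\le e^xx^{-n_s}$. Since $Mx=o(n)$,
$$Z\le e^{o(n)}\,p^{-n/2}\,x^{-\sum_s n_s}\prod_{j=1}^n\frac n{g_{s(j)}} .$$
There are $\sum_sn_s\ge n/M\ge n\lambda/(2\ell)$ coalitions, so $x^{-\sum_sn_s}\le p^{n/2}e^{o(n)}$. Hence
$$Z\le e^{o(n)}\prod_{j=1}^n\frac n{g_{s(j)}}.\tag{2}$$

*Requiring all agents to be settled.* Let $a_C$ be the number of agents listed before coalition $C$. Each of them must be deterred by a member of $C$. Over all choices of a coalition and an earlier agent, these events use disjoint sets of pairs, and none uses a pair inside a coalition. Given that the coalitions are cliques, they therefore all hold with probability
$$\prod_C\bigl(1-\rho^{|C|}\bigr)^{a_C}\le\exp\Bigl(-\sum_Ca_C\,p^{|C|/2}\Bigr)\le\exp\Bigl(-\sum_{j>M}\frac{j-M}{g_{s(j)}}\Bigr).\tag{3}$$
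The last step splits the term of $C$ equally among its members, and uses $a_C\ge j-M$ when the $j$th agent is in $C$.

*Combining the bounds.* For $1\le i\le n-M$, let $z_i=i/g_{s(i+M)}$. Let $\varphi(z)=z-1-\ln z\ge0$. Then
$$\ln\frac n{g_{s(i+M)}}-\frac i{g_{s(i+M)}}=\ln\frac ni-1-\varphi(z_i).$$
The first $M$ factors in (2) contribute at most $n^M=e^{o(n)}$. Also,
$$\sum_{i=1}^{n-M}\Bigl(\ln\frac ni-1\Bigr)\le\ln\frac{n^n}{n!}-(n-M)\le M .$$
So the product of (2) and (3) is at most
$$\exp\Bigl(o(n)-\sum_{i=1}^{n-M}\varphi(z_i)\Bigr).\tag{4}$$

*Using integrality.* Let $\eta=\lambda/16$. Consecutive numbers $\ln g_s$ differ by at least $\lambda/2=8\eta$. Hence at least one of the disjoint intervals $(\ell-3\eta,\ell)$ and $(\ell-7\eta,\ell-4\eta)$ contains no $\ln g_s$. There are $\Omega(n)$ integers $i$ with $\ln i$ in the middle third of that interval, and they satisfy $i\le ne^{-\eta}\le n-M$. For each of them $|\ln z_i|\ge\eta$, so
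$$\varphi(z_i)\ge\min\{\varphi(e^\eta),\varphi(e^{-\eta})\}>0 .$$
Thus (4) is $e^{-\Omega(n)}$, uniformly over profiles. ∎

*Proof of Theorem 1.* For part 1, take $k=\lfloor2(\ell-15\ln\ell)/\lambda\rfloor$. The first inequality of (1) is immediate. The second follows from
$$k\ln\frac1\rho\ge(2\ell-30\ln\ell-\lambda)\Bigl(\frac12+\frac{16\ln\ell}\ell\Bigr)=\ell+17\ln\ell-O(1).$$
So Proposition 1 applies. Part 2 follows from Lemma 2, Proposition 2 and Markov's inequality. ∎

For comparison, friend-oriented games, CIS, and the core show no intermediate threshold.

**Proposition 3.** *Fix $D$. W.h.p. the following hold.*

1. *With friend-oriented preferences, $\{N\}$ is N-NS and N-SCS.*
2. *With enemy-oriented preferences, $\{N\}$ is N-CIS.*
3. *With enemy-oriented preferences, an N-CS partition exists if $\rho_{\mathrm{IS}}=p$, and none exists if $\rho_{\mathrm{IS}}>p$.*

*Proof.* W.h.p. the graph of mutual known friendship is connected. With friend-oriented preferences, everyone then has positive utility in $N$. Moreover, every non-empty proper subset of $N$ has a member who would lose a known friend and so be strictly worse off. This proves part 1. With enemy-oriented preferences, any departure from $N$ harms a known friend, as in [16, Proposition 6]. This proves part 2.

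For part 3, an N-CS partition is N-IR and so consists of cliques, w.h.p. of size at most $M$. The pairs with no known enmity in either direction form $G(n,\rho_{\mathrm{IS}})$. If $\rho_{\mathrm{IS}}>p$, this graph w.h.p. has a complete subgraph on more than $M$ agents [9], and these agents block under $r^+$.

If $\rho_{\mathrm{IS}}=p$, then almost surely every non-clique contains a known enmity, so only cliques can block a partition into cliques. Build a partition by repeatedly removing a maximum clique, as in [8]. The first member of any clique $C$ to be removed gets a coalition of size at least $|C|$, so $C$ does not block. ∎

## 6 Structure and Computation of Stable Partitions

In this section $D$ is fixed. We first describe both sides of the threshold.

**Theorem 2.**

1. *If $\rho>\sqrt p$, there is $\delta>0$ such that w.h.p. every N-IR partition has at most $n^{1-\delta}$ settled agents.*
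2. *If $\rho<\sqrt p$ and $\varepsilon\in(0,1)$ is fixed, then w.h.p. every N-X partition places all but $o(n)$ agents in coalitions of size between $(1-\varepsilon)\log_{1/\rho}n$ and $2\log_{1/p}n$. Moreover, for each fixed $c\in[1/\ln(1/\rho),\,2/\lambda]$, w.h.p. some N-X partition has all its coalitions of size $(c+o(1))\ln n$.*

The proof relies on the following lemma.

**Lemma 5.** *Fix $\varepsilon\in(0,1)$, and let $1\le s\le M$ satisfy $\rho^s\ge n^{\varepsilon-1}$. W.h.p. every partition has at most $n^{1-\varepsilon/3}$ settled agents in coalitions of size at most $s$.*

*Proof.* Otherwise some partition has $d=\lceil n^{1-\varepsilon/3}/s\rceil$ settled agents in distinct coalitions of size at most $s$. There are at most $n^n2^n$ choices for the partition and these agents. Order the agents by non-decreasing coalition size. Each must be deterred by a member of the coalition of each later one. These $\binom d2$ events use disjoint sets of pairs, so they all hold with probability at most
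$$(1-\rho^s)^{\binom d2}\le\exp\bigl(-\Omega(n^{1+\varepsilon/3}/\ell^2)\bigr).$$
A union bound completes the proof. ∎

*Proof of Theorem 2.* For part 1, we have $\rho^M\ge n^{\varepsilon-1}$ for some fixed $\varepsilon\in(0,1)$. Apply Lemma 2, and Lemma 5 with $s=M$.

For part 2, the bounds follow from Lemmas 1 and 2, and Lemma 5 with $s=\lfloor(1-\varepsilon)\log_{1/\rho}n\rfloor$. The last claim follows from Proposition 1, because (1) holds for every integer $k$ with
$$\frac{\ell+15\ln\ell}{\ln(1/\rho)}\le k\le\frac{2(\ell-15\ln\ell)}\lambda .$$
∎

The social welfare of an N-IR partition is $\sum_i(|\gamma(i)|-1)$ under every resolution. Define the **price of anarchy** as the largest welfare of an N-IR partition divided by the smallest welfare of an N-X partition. Define the **price of stability** in the same way, with the largest welfare of an N-X partition as denominator. Corollary 4 follows from part 2 of Theorem 2.

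**Corollary 4.** *If $\rho<\sqrt p$, then in probability the price of stability tends to $1$ and the price of anarchy tends to $2\ln\rho/\ln p$.*

In symmetric games, the price of anarchy thus falls from $2$ to $1$ as the stranger density rises from $0$ to the threshold. Strangers eliminate the stable partitions with small coalitions, including those that greedy methods find. Our final result makes this precise.

**Theorem 3.** *Let $D$ be fixed, with rational probabilities and $\rho<\sqrt p$.*

1. *A randomized algorithm finds an N-X partition w.h.p. in time $n^{O(\log n)}$.*
2. *If $\rho=p$, an N-X partition can be found in polynomial time.*
3. *Let $\rho>p$ and $1<c<\ln p/\ln\rho$. Suppose that a randomized polynomial-time algorithm finds an N-X partition of $\mathcal G(n,D)$ with probability at least $\delta>0$. Then a randomized polynomial-time algorithm finds a clique of size at least $c\log_{1/p}n$ in $G(n,p)$ with probability at least $\delta-o(1)$.*

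*Proof.* The construction in Proposition 1, including the random process behind Lemma 3, has $O(n)$ steps. Each can be carried out by enumerating all $k$-sets, where $k=O(\log n)$. This proves part 1.

If $\rho=p$, then almost surely $j$ deters $i$ exactly when they are not mutual known friends. Start from singletons and repeatedly move an unsettled agent to a coalition that unsettles her. Coalitions remain cliques, and the integer $\sum_C|C|^2\le n^2$ increases with each move. This is the potential argument of [2], and it proves part 2.

For part 3, take a sample of $G(n,p)$ and label its edges $(\mathsf F,\mathsf F)$. Label every other pair independently from $D$ conditioned on not being $(\mathsf F,\mathsf F)$. The result has the law of $\mathcal G(n,D)$, and it can be sampled in polynomial time up to total variation distance $o(1)$. Run the algorithm and output a largest coalition. For small $\varepsilon$ we have $(1-\varepsilon)\log_{1/\rho}n\ge c\log_{1/p}n$. By Lemma 1 and Theorem 2, outside an event of probability $o(1)$, the output is a clique of at least this size whenever the algorithm succeeds. ∎

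## 7 Conclusions and Future Work

We showed that dense random EOHGS with a fixed relation law have necessarily Nash stable or necessarily individually stable partitions w.h.p. exactly when $\rho_X^2<p$. In symmetric games these two notions tolerate a constant fraction of strangers, whereas the core tolerates no constant fraction. For any fixed positive stranger density below the threshold, finding a necessarily stable partition is at least as hard as Karp's clique problem.

Our results are asymptotic, and we have not optimized the logarithmic factors. Future work may determine the behaviour inside the window left by Theorem 1, treat sparse friendship graphs, and find the vanishing stranger density at which necessary core stability is lost.

## Appendix A: Section 5 Proofs

Throughout, $k$ satisfies (1), so $k=\Theta(\ell)$. Implicit constants depend only on $p$. Put
$$m_0=n/\ell^{11},\qquad\theta=n^{-1/4},\qquad\mu(m)=\binom mk p^{\binom k2}.$$

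We use Janson's lower-tail inequality ([11]; see [12, Theorem 2.14]). Take a random subset of a finite set, with elements included independently, and a family of fixed subsets. Let $I_A$ indicate that the member $A$ of the family is contained in the random subset. Let $Z=\sum_AI_A$, and let $\bar\Delta=\sum_{A\cap B\ne\emptyset}\mathbb E[I_AI_B]$, summed over ordered pairs including $A=B$. Then
$$\Pr[Z\le(1-\theta)\mathbb EZ]\le\exp\bigl(-\theta^2(\mathbb EZ)^2/(2\bar\Delta)\bigr).$$

The first auxiliary lemma is a standard consequence. It is a counting version of the key step in [3].

**Lemma 6.** *Let $\mathcal A$ be the event that every set $W$ with $|W|\ge m_0$ contains at least $(1-\theta)\mu(|W|)$ cliques of size $k$. Then $\mathcal A$ holds w.h.p.*

*Proof.* Fix $W$ of size $m\ge m_0$. Two independent uniform $k$-subsets of $W$ share exactly $j$ agents with probability at most $\binom kj(k/m)^j\le(k^2/m)^j$. So, for the number of $k$-cliques in $W$,
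$$\frac{\bar\Delta}{\mu(m)^2}\le\sum_{j=2}^k\psi(j),\qquad\text{where }\psi(j)=\Bigl(\frac{k^2}m\Bigr)^jp^{-\binom j2}.$$
Since $\ln\psi$ is convex, the largest term is $\psi(2)$ or $\psi(k)$. We have $\psi(2)=k^4/(pm^2)\ge n^{-2}$. By (1),
$$\psi(k)\le(k^2p^{-k/2}/m_0)^k\le(k^2\ell^{-4})^k\le n^{-2}.$$
The sum is therefore $O(k^5/m^2)$. By Janson's inequality, $W$ fails with probability at most $\exp(-\Omega(n^{3/2}/\ell^{27}))$. There are at most $2^n$ sets $W$. ∎

The second auxiliary lemma controls the dependence between failures of different coalitions.

**Lemma 7.** *Let $K_1,\dots,K_h$ be fixed disjoint sets of agents. For each $i$, fix $w_i\notin K_i$ and $A_i\subseteq K_i$ with $|A_i|=a\ge1$. The event that, for every $i$, no member of $A_i$ deters $w_i$ has probability at most $\rho^{h(a-1)}$. It depends only on the pairs $\{w_i,x\}$ with $x\in A_i$, none of which lies inside any $K_j$.*

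*Proof.* The last claim holds because $x\in K_i$, $w_i\notin K_i$, and the sets are disjoint.

Suppose that $\{w_i,x\}=\{w_j,y\}$ with $i\ne j$, $x\in A_i$ and $y\in A_j$. Then $x\ne y$, so $w_i=y\in K_j$ and $x=w_j$. For a given $i$, at most one $j$ has $w_i\in K_j$, so at most one $x\in A_i$ is involved in such a coincidence. Dropping these leaves at least $h(a-1)$ conditions on distinct pairs. They are independent, and each has probability $\rho$. ∎

*Proof of Lemma 3.* Let $T=\lfloor(n-m_0)/k\rfloor$. For $i=1,\dots,T$, choose $K_i$ uniformly among the $k$-cliques disjoint from $K_1,\dots,K_{i-1}$, and stop if there is none. On $\mathcal A$, the process completes and leaves fewer than $m_0+k$ agents uncovered. Let $h=\lceil n/\ell^{12}\rceil$.

*Few chosen cliques are exposed.* There are $Q=\prod_{i=0}^{T-1}\binom{n-ik}k$ sequences of $T$ disjoint $k$-sets. In any game satisfying $\mathcal A$, the process outputs a given sequence with probability at most
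$$\prod_{i=0}^{T-1}\frac1{(1-\theta)\mu(n-ik)}=\frac{(1-\theta)^{-T}}{Q\,p^{T\binom k2}},\tag{5}$$
and with probability zero unless all sets in the sequence are cliques.

Now fix a sequence and draw the game. If a set $K$ in the sequence is exposed, there are an agent $w\notin K$ and a $(k-1)$-subset of $K$ with no member deterring $w$. There are at most $nk$ choices for the two. By Lemma 7 with $a=k-1$, the probability that all $T$ sets are cliques and at least $h$ are exposed is at most
$$p^{T\binom k2}\binom Th\bigl(nk\rho^{k-2}\bigr)^h.\tag{6}$$

Multiply (5) by (6) and sum over the $Q$ sequences. Using $Tk\le n$, $\rho\ge p$ and (1), the probability that $\mathcal A$ holds and the process outputs at least $h$ exposed cliques is at most
$$(1-\theta)^{-T}\Bigl(\frac{eTnk\rho^{k-2}}h\Bigr)^h\le e^{2n^{3/4}}\Bigl(\frac e{p^2\ell^3}\Bigr)^h=o(1).$$

*Few chosen cliques meet $R$ twice.* The joint law of the game and the process is invariant under relabelling the agents. So $K_i$ equals any given $k$-set with probability at most $1/\binom nk$. Since $|R|=O(n/\ell^7)$, the expected number of chosen cliques with at least two agents in $R$ is at most
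$$Tk^2(|R|/n)^2=O(n/\ell^{13}).$$
By Markov's inequality, w.h.p. there are fewer than $h$.

Discard the cliques of both kinds. W.h.p. at most $m_0+k+2hk=O(n/\ell^{11})$ agents are then uncovered. ∎

*Proof of Lemma 4.* Let $\nu=p^k\mu(b)$. For an agent $v$ and a pool $R_j$, let $B_j(v)$ count the $k$-sets $K\subseteq R_j\setminus\{v\}$ such that $K\cup\{v\}$ is a clique and some agent outside $K\cup\{v\}$ is deterred by no member of $K$.

*Every agent has a pool with few bad sets.* We bound $\mathbb E\prod_jB_j(v)$ by summing over $k$-sets $K_j\subseteq R_j\setminus\{v\}$ and agents $w_j\notin K_j\cup\{v\}$, for $j=1,\dots,t$. The sets $K_j\cup\{v\}$ share no pair, so all are cliques with probability $p^{t(\binom k2+k)}$. No pair $\{w_j,x\}$ with $x\in K_j$ contains $v$ or lies inside any $K_i$, so these pairs are independent of the clique conditions. Lemma 7 with $a=k$ gives
$$\mathbb E\prod_{j=1}^tB_j(v)\le\bigl(\nu\,n\rho^{k-1}\bigr)^t .$$
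By Markov's inequality and (1),
$$\Pr\bigl[B_j(v)\ge\nu/2\text{ for all }j\bigr]\le\bigl(2n\rho^{k-1}\bigr)^t\le\Bigl(\frac2{p\ell^{15}}\Bigr)^t=o(1/n).$$
So w.h.p. every $v$ has a pool $R_j$ with $B_j(v)<\nu/2$.

*This pool has many cliques avoiding $Y$.* By the Chernoff bound, w.h.p. every agent has at least $(1-\ell^{-2})pb$ mutual known friends in every pool. Assume this, the conclusion of the previous paragraph, and $\mathcal A$.

Given $v$ and $Y$, choose $j$ with $B_j(v)<\nu/2$. Let $W$ be the set of mutual known friends of $v$ in $R_j\setminus Y$. Then
$$|W|-k\ge\bigl(1-O(\ell^{-3/2})\bigr)pb\ge m_0 .$$
Since $k=O(\ell)$, the number of $k$-cliques in $W$ is at least
$$(1-\theta)\mu(|W|)\ge(1-\theta)\Bigl(\frac{|W|-k}b\Bigr)^k\mu(b)\ge(1-o(1))\nu>B_j(v).$$
Some $k$-clique $K\subseteq W$ is therefore not counted by $B_j(v)$, and this $K$ has the required properties. ∎
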